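\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}{Definition}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}

\begin{document}

\title{Fast rates for online convex aggregation require nearly quadratic memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bernstein Online Aggregation (BOA) keeps one number for each of $M$ predictors. In any stochastic environment, its cumulative predictive risk exceeds that of their best convex combination by $O(\sqrt{n\log M})$. For the square loss and $M\ll\sqrt n$, least squares procedures reduce this excess to $O(M\log n)$, but they keep an $M\times M$ matrix. We prove that the cost of this matrix is essentially unavoidable. For every fixed $\alpha>0$ and every horizon $n\ge M$ polynomial in $M$, any procedure with $M^{2-\alpha}$ bits of memory has a worst-case excess of order at least $\sqrt{n\log M}$. An excess of $n^{1/2-\varepsilon}$ already requires $M^2/\mathrm{polylog}(n)$ bits. The procedure may be randomized, improper and computationally unbounded, and the environment is a well-specified regression with a fixed design and independent noise. The same construction shows that the $\sqrt n$ regret of gradient descent in online least squares and the mistake bound of the perceptron are optimal among all algorithms with subquadratic memory. The proof combines a recursive Gaussian masking of the covariates with a transport-entropy argument.
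\end{abstract}

\section{Introduction and main results}

Observations $(X_1,Y_1),(X_2,Y_2),\ldots$ arrive one at a time, and $\mathcal D_t$ denotes the first $t$ of them. An online learner $\hat f=(\hat f_0,\hat f_1,\ldots)$ forecasts $Y_t\in[-1,1]$ by $\hat f_{t-1}(X_t)$, where $\hat f_{t-1}$ is built from $\mathcal D_{t-1}$. We use the square loss. Following Wintenberger \cite{W}, we assess $\hat f$ by its cumulative predictive risk
$$
R_n(\hat f)=\sum_{t=1}^n\E\big[(Y_t-\hat f_{t-1}(X_t))^2\mid\mathcal D_{t-1}\big],
$$
which is defined whatever the law of the observations. That law is called the environment.

We are given $M$ predictors with values in $[-1,1]$, and we identify $X_t\in[-1,1]^M$ with the vector of their forecasts. Each probability vector $\pi$ on $\{1,\ldots,M\}$ defines an aggregate $f_\pi(x)=\langle\pi,x\rangle$. The convex aggregation problem is to control the excess
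$$
\mbox{Problem (C):}\qquad R_n(\hat f)-\inf_\pi R_n(f_\pi).
$$

Two kinds of procedures are available. The first includes exponentiated gradient \cite{KW} and the BOA procedure \cite{W}. They store $O(M)$ numbers and have an excess $O(\sqrt{n\log M})$. The second includes online ridge regression \cite{AW,V} and the Online Newton Step \cite{HAK}. They store an $M\times M$ matrix, and with such a matrix an excess $O(M\log n)$ can be achieved. This corresponds to the fast rate $M/n$, which is optimal in the iid setting when $M\le\sqrt n$ \cite{Ts}. For this reason the optimality of BOA for Problem (C) is asserted in \cite{W} only when $M>\sqrt n$. For smaller $M$, one would like a procedure that is as light as BOA and has the fast rate in every environment. We show that there is none.

\begin{dfn}\label{def}
A procedure has memory $S$ if it is of the form
$$
\hat f_{t-1}(x)=\psi_t(W_{t-1},x,\omega)\in\R,\qquad W_t=\phi_t(W_{t-1},X_t,Y_t,\omega)\in\{0,1\}^S,
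$$
where $W_0$ is fixed, $\phi_t$ and $\psi_t$ are arbitrary measurable maps, and $\omega$ is a random seed independent of the observations.
\end{dfn}

Only the information carried from one round to the next is counted. The procedure knows $n$ and $t$, reads $X_t$ exactly, has free access to its seed, and may compute without limit. Its forecast need not be linear in $X_t$. The predictive risk of a randomized procedure is taken conditionally on $\omega$ as well. Our main result is the following.

\begin{thm}\label{th:main}
There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge\max(M,n_0)$, let $1\le P\le\log n$ be an integer, and assume that
\begin{equation}\label{eq:S}
M\le S\le \frac{M^2}{n^{1/P}(\log n)^{10}}.
\end{equation}
For every procedure with memory $S$ there are deterministic $X_1,\ldots,X_n\in[-1,1]^M$ and weights $\pi^\ast$ such that, if the $Y_t\in\{-1,1\}$ are independent with means $f_{\pi^\ast}(X_t)$, then with probability at least $9/10$
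$$
R_n(\hat f)-\inf_\pi R_n(f_\pi)\ge (CP)^{-2P}\sqrt{n\log M}.
$$
\end{thm}

To state the consequences, define the minimax excess
$$
\mathcal E(n,M,S)=\inf_{\hat f}\ \sup\ \E[R_n(\hat f)-R_n(f_\pi)].
$$
The infimum is over procedures with memory $S$, and the supremum is over environments and weights $\pi$.

\begin{cor}\label{cor}
Let $n\ge M\ge2$. There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item For $\alpha\in(0,1)$ and $\beta\ge1$ there is $c>0$ such that, if $M$ is large enough, $n\le M^\beta$ and $CM\log n\le S\le M^{2-\alpha}$, then
$$
c\sqrt{n\log M}\le\mathcal E(n,M,S)\le C\sqrt{n\log M}.
$$
The upper bound is attained by BOA.
\item For $\varepsilon\in(0,1/2)$ and $n$ large enough, if $M\le S\le M^2/(\log n)^{10+3/\varepsilon}$, then $\mathcal E(n,M,S)\ge n^{1/2-\varepsilon}$.
\item If $S\ge CM^2\log n$, then $\mathcal E(n,M,S)\le CM\log n$.
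\end{enumerate}
\end{cor}

Thus, among procedures with subquadratic memory, BOA is optimal for Problem (C) at every polynomial horizon, without the restriction $M>\sqrt n$. Raising the memory from $M\log n$ to $M^{1.99}$ bits improves the rate by at most a constant factor. The exponent of $n$ drops from $1/2$ to $0$ only within polylogarithmic factors of $S=M^2$. We do not determine the rate inside that window, and we have not optimized the constants, which are very large.

This obstruction is absent from the iid setting. For iid observations in the same well-specified model, the averaged stochastic gradient algorithm of Bach and Moulines \cite{BM} stores $2M$ numbers and has an expected excess risk $O(M/t)$ at time $t$. Its cumulative excess is therefore $O(M\log n)$. The need for a matrix comes from asking for a guarantee in every environment.

The construction also applies in the Euclidean geometry of $\R^d$, see Theorem \ref{th:euclid}. With $d^{2-\alpha}$ bits, online least squares on the unit ball has regret $\Omega(\sqrt n)$, and online classification with margin $\mu$ requires $\Omega(\mu^{-2})$ mistakes. Here $n$ and $1/\mu$ may be arbitrarily large powers of $d$. These are the guarantees of gradient descent \cite{CLW} and of the perceptron \cite{No}. Without a memory constraint, they are optimal only when $d$ is about $\sqrt n$ or larger, respectively about $\mu^{-2}$ or larger.

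Let us review the earlier work. Sketched versions of the Online Newton Step reduce its memory, with regret bounds that depend on the spectrum of the data \cite{LACL,WZZ}. Theorem \ref{th:main} shows that some such condition is necessary. The memory bounds of \cite{SD,SWXZ,PR} for sparse regression and for prediction with expert advice concern memories smaller than $M$. Following Raz \cite{R}, quadratic memory bounds have been proved for several learning problems. For iid Gaussian linear regression to accuracy $\epsilon$, a small memory forces $\Omega(d\log\log(1/\epsilon))$ samples \cite{SSV}. In the noiseless case this has been improved to $\Omega(d\log(1/\epsilon))$ \cite{O}. Dagan, Kur and Shamir \cite{DKS} show that quadratic memory is needed to output an approximate solution of a linear prediction problem at the end of a stream. Their result does not bound the regret, because a forecaster never has to exhibit one predictor that fits the whole past.

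The closest result is due to Blanchard \cite{B}, after \cite{MSSV}. It concerns the search, by separation queries, for a point of a set that contains a ball of radius $\epsilon$. With $d^{1+\delta}$ bits, and up to powers of $d$, the number of queries is at least $\epsilon^{-a+o(1)}$. The exponent is $a=2(1-\delta)/(1+1.01\delta)$ for deterministic algorithms and $a=2(1-4\delta)$ for randomized ones. In that problem the algorithm must produce a point and the oracle reacts to it, whereas our data are fixed in advance and the forecasts are arbitrary. Our result also yields the exponent $a=2$ for randomized algorithms and every $\delta<1$, when $1/\epsilon$ is polynomial in $d$ and the oracle may depend on past queries. We know of no previous lower bound separating subquadratic from quadratic memory for the regret of online least squares.

The proof rests on the random list of examples described in Figure \ref{fig}. There $[\,\cdot\,]$ rounds each coordinate toward zero to a multiple of a small number $q$, and a Gaussian matrix has independent $\mathcal N(0,1)$ entries.

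\begin{figure}[h!]
\fbox{\begin{minipage}{0.96\textwidth}
{\it Parameters:} Integers $d$, $r$, $K$, $N=Kr$, $N_0$, $h$, and reals $\rho,q>0$.\\
{\it Initialization:} Level $0$ is a list of $N_0$ examples $(x,[g])$, with independent standard Gaussian $x\in\R^d$ and $g\in\R$. Draw independent $N\times d$ Gaussian matrices $G_1,\ldots,G_h$, called the keys.\\
{\it For:} $p=0,\ldots,h-1$, cut level $p$ into consecutive batches of $r$ examples. For each batch $(X,y)\in\R^{r\times d}\times\R^r$, draw a fresh $N\times r$ Gaussian matrix $\Sigma$, and replace the batch by the $N$ rows of
\begin{equation}\label{eq:exp}
\tilde X=G_{p+1}+\frac{\rho}{\sqrt N}\,\Sigma X,\qquad \tilde y=\Big[\frac{\Sigma y}{\sqrt r}\Big].
\end{equation}
The resulting list is level $p+1$.\\
{\it Output:} Level $h$, a list of $N_0K^h$ examples.
\end{minipage}}
\caption{The recursive masking procedure}\label{fig}
\end{figure}

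A vector orthogonal to the rows of all the keys is unaffected by the masks, so the labels remain a linear function of the covariates up to rounding. Each level multiplies the length of the list by $K$ and the size of the signal by $\rho/\sqrt K$. This is the scaling that produces the rate $\sqrt n$.

The reason for unpredictability is as follows. A learner with $S$ bits can store about $S/d$ vectors orthogonal to the current key. Each of them reveals one linear combination of the $r$ columns of $\Sigma$, and we take $r$ much larger than $S/d$. The new labels form the particular combination $\Sigma y$. To aim at that combination the learner must anticipate $y$, which is the same problem one level higher. We turn this reasoning into an induction on a transport distance, along which the errors of the successive levels add up.

The use of a single key for a whole level of a tree is borrowed from Nisan's pseudorandom generator \cite{N}, and a hierarchy of time scales also appears in \cite{B}. Our list is not pseudorandom, since a learner with little memory can find vectors almost orthogonal to a key. We prove only that most of its labels are unpredictable.

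Section \ref{sec:prel} collects the probabilistic tools. Section \ref{sec:list} analyzes the list of Figure \ref{fig}. Section \ref{sec:opt} converts it into a stochastic environment and proves the optimality results.

\section{Preliminaries}\label{sec:prel}

We write $H$ for the entropy, $I$ for the mutual information and $\mathcal K$ for the relative entropy, with natural logarithms. The chain rule and the data processing inequality are used freely \cite{CT}. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The standard Gaussian law on $\R^s$ is $\mathcal N_s$.

\subsection{A transport measure of predictability}

Let $\mathsf T_2$ be the quadratic Wasserstein distance. For a square integrable random vector $y\in\R^s$ and a random variable $V$ with values in a Polish space, set
$$
D(y\mid V)=\Big(\frac1s\,\E\big[\mathsf T_2^2\big(\mathrm{Law}(y\mid V),\mathcal N_s\big)\big]\Big)^{1/2}.
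$$

\begin{lemma}\label{le:D}
Write $D=D(y\mid V)$.
\begin{enumerate}
\item There is $y'\sim\mathcal N_s$, independent of $V$, with $\E\|y-y'\|^2=sD^2$. It can be taken to be a function of $(y,V)$ and of an additional independent uniform variable.
\item For any $\zeta\sim\mathcal N_s$ defined on the same probability space,
$$
\sqrt s\,D\le\big(\E\|y-\zeta\|^2\big)^{1/2}+\sqrt{2I(\zeta;V)}.
$$
\item Let $s=1$, and let $\hat y$ be a function of $V$ and of a variable independent of $(y,V)$. Then $\P(|\hat y-y|\le0.01)\le0.02+10^4D^2$. If $\hat y\in\{-1,1\}$, then also $\P(\hat yy\le-0.01)\ge0.49-10^4D^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, couple $\mathrm{Law}(y\mid V)$ optimally with $\mathcal N_s$. The coupling can be chosen measurably in $V$ \cite[Corollary 5.22]{Vi}. The conditional law of $y'$ given $V$ is then $\mathcal N_s$.

For the second, apply the triangle inequality for $\mathsf T_2$ through $\mathrm{Law}(\zeta\mid V)$, and Talagrand's inequality $\mathsf T_2^2(\nu,\mathcal N_s)\le2\mathcal K(\nu,\mathcal N_s)$ \cite{Ta}. This gives
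$$
\mathsf T_2\big(\mathrm{Law}(y\mid V),\mathcal N_s\big)\le\E[\|y-\zeta\|^2\mid V]^{1/2}+\sqrt{2\mathcal K(\mathrm{Law}(\zeta\mid V),\mathcal N_s)}.
$$
Take $L^2$ norms. The mean of the relative entropy is $I(\zeta;V)$ because $\zeta\sim\mathcal N_s$.

For the third, $y'$ is independent of $\hat y$, and $\P(|y-y'|>0.01)\le10^4D^2$. The Gaussian density is less than $1/2$, so $\P(|\hat y-y'|\le0.02)\le0.02$. For a sign $\hat y$, it also gives $\P(\hat yy'\le-0.02)\ge0.49$.
\end{proof}

\subsection{Three entropy bounds}

\begin{lemma}\label{le:I}
\begin{enumerate}
\item Let $\Sigma$ be an $s\times r$ Gaussian matrix and $V$ a random variable. Let $\theta$ be uniform on the unit sphere of $\R^r$ and independent of $(\Sigma,V)$. Then $I(\Sigma\theta;V,\theta)\le I(\Sigma;V)/r$.
\item Suppose that, given $Z$, the $d$ columns of $X$ are independent with law $\mathcal N(0,\mathrm{Id}+A)$, where $A=A(Z)$ is positive semidefinite. Then $I(Z;X)\le\frac d4\E\|A\|_F^2$.
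\item If $y\in q\mathbb Z$ with $q\le1$ and $\E y^2\le1$, then $H(y)\le\log(5/q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For an orthonormal basis $(e_l)$ of $\R^r$, the vectors $\Sigma e_l$ are independent. Hence $\sum_lI(\Sigma e_l;V)\le I(\Sigma;V)$. Averaging over a uniformly random basis gives $I(\Sigma\theta;V\mid\theta)\le I(\Sigma;V)/r$. The first claim follows since $\Sigma\theta$ is independent of $\theta$.

Next, $I(Z;X)$ is at most the mean relative entropy of $\mathrm{Law}(X\mid Z)$ with respect to any fixed law. For the standard Gaussian law this mean is $\frac d2\E[\mathrm{tr}A-\log\det(\mathrm{Id}+A)]$. Apply $a-\log(1+a)\le a^2/2$ to the eigenvalues of $A$.

Finally, $H(y)$ is the differential entropy of $y/q$ plus an independent uniform variable on $[-1/2,1/2]$. It is therefore at most $\frac12\log(2\pi e(q^{-2}+1/12))\le\log(5/q)$.
\end{proof}

\subsection{Gaussian matrices and bounded representations}

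For a $k\times l$ Gaussian matrix with $k\le l$, the following holds with probability at least $1-2e^{-t^2/2}$, see \cite{DS}:
\begin{equation}\label{eq:sv}
\mbox{all $k$ singular values lie in }\big[\sqrt l-\sqrt k-t,\ \sqrt l+\sqrt k+t\big].
\end{equation}
Let $\Sigma$ be an $N\times r$ Gaussian matrix with $r\le N$, and $\Gamma$ a fixed symmetric matrix. Summing the second moments of the off-diagonal and of the diagonal entries gives
\begin{equation}\label{eq:mom}
\E\|\Sigma\Gamma\Sigma^\top\|_F^2=N(N-1)\|\Gamma\|_F^2+N\big(2\|\Gamma\|_F^2+(\mathrm{tr}\,\Gamma)^2\big)\le3N^2\|\Gamma\|_F^2.
\end{equation}

To pass from Euclidean balls to a bounded dictionary we use Kashin's theorem \cite{K,Sz}, in the dual form studied in \cite{LV}.

\begin{lemma}\label{le:K}
There is an absolute constant $c_1\in(0,1]$ with the following property. Let $F$ be a uniformly random subspace of $\R^{2d}$ of a given dimension at least $d/2$. With probability at least $1-e^{-c_1d}$, the affine space $c_1\sqrt{2d}\,v+F$ meets $[-1,1]^{2d}$ for every $v$ with $\|v\|\le1$.
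\end{lemma}
\begin{proof}
Kashin's theorem states that, with this probability, $\|z\|_1\ge c_1\sqrt{2d}\,\|z\|$ for all $z\in F^\perp$. By duality, $\min_{f\in F}\|v+f\|_\infty=\max\{\langle v,z\rangle:z\in F^\perp,\ \|z\|_1\le1\}\le\|v\|/(c_1\sqrt{2d})$.
\end{proof}

\section{Linear labels that cannot be predicted with subquadratic memory}\label{sec:list}

\subsection{The statement and the choice of the parameters}

A \emph{reader with memory $S$} of a random list $(x_i,y_i)_i$ is a sequence of states
$$
W_i=\phi_i(W_{i-1},x_i,y_i,\omega_i)\in\{0,1\}^S,
$$
where $W_0$, the coins $\omega_1,\omega_2,\ldots$ and the list are mutually independent.

\begin{thm}\label{th:list}
Let $m$ be larger than an absolute constant and $L=\log m$. Let $1\le P\le3L$ be an integer, and assume that
\begin{equation}\label{eq:S2}
d\le S\le d^2m^{-1/P}L^{-9}.
\end{equation}
Set $\gamma=(10^3P)^{-P}m^{-1/2}$. There are a random list $(x_i,y_i)_{1\le i\le m}$ in $\R^d\times\R$ and a random vector $u\in\R^d$ with the following properties.
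\begin{enumerate}
\item We have $\E y_i^2\le1$, and the $x_i$ span a space of dimension at most $d/2$. With probability at least $1-1/m$,
\begin{equation}\label{eq:good}
\|u\|\le1,\qquad\max_i\|x_i\|\le1,\qquad\max_i|\langle u,x_i\rangle-\gamma y_i|\le\gamma m^{-3}.
\end{equation}
\item Every reader with memory $S$ satisfies
$$
\frac1m\sum_{i=1}^mD(y_i\mid x_i,W_{i-1})^2\le10^{-6}.
$$
\end{enumerate}
\end{thm}

We run the procedure of Figure \ref{fig} with
$$
\rho=\frac1{10^3P},\qquad q=m^{-5},\qquad K=\lceil m^{1/P}L^4\rceil,\qquad r=\Big\lfloor\frac d{16PK}\Big\rfloor,\qquad N=Kr.
$$
Condition \eqref{eq:S2} gives $d\ge KL^5/2$ and $S\le2d^2/(KL^5)$. For large $m$ it follows that
\begin{equation}\label{eq:par}
r\ge L^3,\qquad\frac d{32P}\le N\le\frac d{16P},\qquad\frac S{rN}=\frac{SK}{N^2}\le\frac{2048P^2}{L^5}.
\end{equation}

If $m\le N$, take $h=0$ and $N_0=m$. Otherwise let $h\ge1$ be the largest integer with $rK^h<m$, and take $N_0=r\lceil m/(rK^h)\rceil$. Since $K^P\ge m$, in both cases
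\begin{equation}\label{eq:depth}
h\le P-1,\qquad L^3\le N_0\le N,\qquad m\le N_0K^h\le2m.
\end{equation}
The list of Theorem \ref{th:list} consists of the first $m$ examples of level $h$, with their covariates divided by $2\sqrt d$.

\subsection{The hidden linear predictor}

\begin{proof}[Proof of part 1 of Theorem \ref{th:list}]
In \eqref{eq:exp}, $\Sigma$ is independent of $y$. Each coordinate of $\Sigma y/\sqrt r$ therefore has second moment $\E\|y\|^2/r$. Rounding toward zero does not increase it. By induction, every label of every level has second moment at most $1$.

Stack the covariates of level $0$ and the keys into one Gaussian matrix $B$. It has at most $PN\le d/16$ rows, and its row space contains all the covariates of all levels. This proves the claim on the dimension.

Let $y^0\in\R^{N_0}$ be the vector of labels of level $0$. Consider the event on which
\begin{itemize}
\item the singular values of $B$ lie in $[\sqrt d/2,3\sqrt d/2]$,
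\item $\|y^0\|\le3\sqrt{N_0}$,
\item each of the at most $2m$ matrices $\Sigma$ has norm at most $3\sqrt N$.
\end{itemize}
As $d,N,N_0\ge L^3$, its complement has probability $o(1/m)$ by \eqref{eq:sv}.

On this event every batch has $\|X\|\le2\sqrt d$, and every covariate has norm at most $2\sqrt d$. Indeed, this holds at level $0$, and \eqref{eq:exp} gives $\|\tilde X\|\le\frac32\sqrt d+3\rho\|X\|$. Moreover, the lower bound on the singular values provides a vector $u_0$ that is orthogonal to the rows of all the keys, whose scalar products with the covariates of level $0$ are the entries of $y^0$, and that satisfies $\|u_0\|\le6\sqrt{N_0/d}$.

Define unrounded labels by $z=y$ at level $0$ and $\tilde z=\Sigma z/\sqrt r$ afterwards. Since $G_{p+1}u_0=0$,
$$
\tilde Xu_0=\frac\rho{\sqrt K}\cdot\frac{\Sigma(Xu_0)}{\sqrt r}.
$$
Hence a covariate $x$ of level $p$ has $\langle u_0,x\rangle=(\rho/\sqrt K)^pz$. Divide $u_0$ by $6\sqrt{N_0/d}$ and the covariates of level $h$ by $2\sqrt d$. All these vectors are now in the unit ball. By \eqref{eq:depth}, the scalar products equal $z_i$ times
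$$
\frac{\rho^h}{12\sqrt{N_0K^h}}\ge\frac{\rho^{P-1}}{12\sqrt{2m}}\ge\gamma.
$$
Shrinking the first vector further gives $u$ with $\|u\|\le1$ and $\langle u,x_i\rangle=\gamma z_i$. Outside the event, set $u=0$.

It remains to compare $z_i$ with $y_i$. By the computation in the first paragraph, applied to $z-y$, each level adds at most $q$ to the largest $L^2$ norm of a coordinate of $z-y$. Thus $\E(z_i-y_i)^2\le P^2q^2$, and
$$
\P\Big(\max_{i\le m}|z_i-y_i|>m^{-3}\Big)\le m^7P^2q^2=o(1/m).\qedhere
$$
\end{proof}

\subsection{The recursive argument}

We first show that $\tilde X$ alone carries little information on $\Sigma$. The bound is of order $\rho^4$ because $X$ is centered and unobserved, so that $\Sigma$ affects only the covariance of $\tilde X$.

\begin{lemma}\label{le:mask}
At every application of \eqref{eq:exp} we have $I(\Sigma;\tilde X)\le3\rho^4rd$.
\end{lemma}
\begin{proof}
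Let $Z$ be the collection of all the matrices $\Sigma$. Given $Z$, the $d$ columns of a batch $X$ are independent centered Gaussian vectors with a common covariance $\Gamma$. This matrix depends only on the matrices $\Sigma$ used at earlier levels, and $\Gamma=\mathrm{Id}$ at level $0$. A batch of level $p$ does not involve $G_{p+1}$. So, given $Z$, the columns of $\tilde X$ have covariance $\mathrm{Id}+A$, where $A=\rho^2\Sigma\Gamma\Sigma^\top/N$. By \eqref{eq:mom},
$$
\E\|A\|_F^2\le3\rho^4\,\E\|\Gamma\|_F^2.
$$
The covariance of a batch cut from $\tilde X$ is an $r\times r$ principal submatrix of $\mathrm{Id}+A$. Its Frobenius norm is at most $\sqrt r+\|A\|_F$. As $2\sqrt3\rho^2\le1$, induction gives $\E\|\Gamma\|_F^2\le4r$ for every batch. Part 2 of Lemma \ref{le:I} now yields $I(\Sigma;\tilde X)\le I(Z;\tilde X)\le3\rho^4rd$.
\end{proof}

Fix a reader. We may take its initial state and its coins independent of all the variables in Figure \ref{fig}. We extend it to the whole of level $h$ by freezing its state after $m$ examples.

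Call \emph{nodes} the batches of the levels $p<h$ and the single examples of level $h$. They form a forest, in which the children of a batch are the nodes cut from its expansion $(\tilde X,\tilde y)$. The leaves below a node $v$ occupy an interval of the output list. Let $W_v$ be the state of the reader just before this interval. For a node $v=(X_v,y_v)$ of level $p$, define
$$
V_v=(X_v,W_v,G_{p+1},\ldots,G_h),\qquad D_v=D(y_v\mid V_v).
$$
Thus $V_v$ contains the keys of the later levels, and it contains no key when $v$ is a leaf. The next lemma is the core of the proof.

\begin{lemma}\label{le:step}
Let $v$ be a node of level $p<h$, with children $v_1,\ldots,v_b$ in this order. Then
$$
\Big(\frac1b\sum_{k=1}^bD_{v_k}^2\Big)^{1/2}\le D_v+\delta,\qquad
\delta=q+\sqrt{\frac2r}+\Big(\frac{6\rho^4d}N+\frac{2S}{rN}+\frac{2\log(5/q)}K\Big)^{1/2}.
$$
\end{lemma}
\begin{proof}
Write $(X,y)=(X_v,y_v)$, and let $\Sigma,\tilde X,\tilde y$ be as in \eqref{eq:exp}. Let $\Sigma_k$ consist of the $N/b$ rows of $\Sigma$ that correspond to $v_k$, and let $\Sigma_{<k}=(\Sigma_1,\ldots,\Sigma_{k-1})$. Let $\Omega$ collect the matrices used to expand the strict descendants of $v$, and the coins used by the reader on the leaves below $v$.

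\smallskip\noindent\emph{Step 1: replacing $y$ by an independent direction.}
By part 1 of Lemma \ref{le:D}, choose $y'\sim\mathcal N_r$ independent of $V_v$ with $\E\|y-y'\|^2=rD_v^2$. The state $W_v$ is computed before any descendant of $v$ is read. Hence the three variables
\begin{equation}\label{eq:ind}
(y,y',V_v),\qquad\Sigma,\qquad\Omega
\end{equation}
are mutually independent. Set $\theta=y'/\|y'\|$, $\zeta=\Sigma\theta$ and $\zeta_k=\Sigma_k\theta$. Then $\zeta\sim\mathcal N_N$. We have
$$
\E\|y'/\sqrt r-\theta\|^2=\E(\|y'\|/\sqrt r-1)^2\le\E(\|y'\|^2/r-1)^2=2/r.
$$
Since $\Sigma$ is independent of $(y,\theta)$, it follows that
\begin{equation}\label{eq:close}
\Big(\frac1N\E\|\tilde y-\zeta\|^2\Big)^{1/2}\le q+\big(\E\|y/\sqrt r-\theta\|^2\big)^{1/2}\le q+D_v+\sqrt{2/r}.
\end{equation}

\smallskip\noindent\emph{Step 2: the information available on $\Sigma$.}
Let $U=(\tilde X,W_v,G_{p+2},\ldots,G_h)$. The keys listed in $U$ are independent of $(\Sigma,\tilde X)$. Lemma \ref{le:mask} therefore gives
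\begin{equation}\label{eq:U}
I(\Sigma;U)\le I(\Sigma;\tilde X)+H(W_v)\le3\rho^4rd+S.
\end{equation}
This is the only use of the memory constraint. Moreover, $U$ is a function of $(V_v,\Sigma)$, because $V_v$ contains $G_{p+1}$. By \eqref{eq:ind} and the choice of $y'$, the direction $\theta$ is independent of $(U,\Sigma)$.

\smallskip\noindent\emph{Step 3: the information available on $\zeta$.}
The state $W_{v_k}$ is obtained from $W_v$ by reading the leaves below $v_1,\ldots,v_{k-1}$. These leaves and the corresponding coins are determined by $\tilde X$, $\Sigma_{<k}$, $y$, the keys $G_{p+2},\ldots,G_h$, and $\Omega$. So $V_{v_k}$ is a function of $(U,\Sigma_{<k},y,\Omega)$. By \eqref{eq:ind}, $\Omega$ is independent of $(U,\Sigma,y,\theta)$. Therefore
\begin{align*}
I(\zeta_k;V_{v_k})&\le I(\zeta_k;U,\Sigma_{<k},\theta,y)\\
&=I(\zeta_k;U,\Sigma_{<k},\theta)+I(\zeta_k;y\mid U,\Sigma_{<k},\theta)\\
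&\le\frac1rI(\Sigma_k;U,\Sigma_{<k})+I(\Sigma_k;y\mid U,\Sigma_{<k},\theta).
\end{align*}
The last line uses part 1 of Lemma \ref{le:I} for the first term and data processing for the second. The $\Sigma_k$ are independent, so $I(\Sigma_k;U,\Sigma_{<k})=I(\Sigma_k;U\mid\Sigma_{<k})$. We sum over $k$ by the chain rule:
\begin{equation}\label{eq:sum}
\sum_{k=1}^bI(\zeta_k;V_{v_k})\le\frac{I(\Sigma;U)}r+I(\Sigma;y\mid U,\theta)\le3\rho^4d+\frac Sr+r\log(5/q).
\end{equation}
Here we used \eqref{eq:U}, the bound $I(\Sigma;y\mid U,\theta)\le H(y)$, and part 3 of Lemma \ref{le:I} for each coordinate of $y$.

\smallskip\noindent\emph{Step 4: back to the transport distance.}
Apply part 2 of Lemma \ref{le:D} to each child with the vector $\zeta_k$, and then Minkowski's inequality:
$$
\Big(\frac1b\sum_{k=1}^bD_{v_k}^2\Big)^{1/2}\le\Big(\frac1N\E\|\tilde y-\zeta\|^2\Big)^{1/2}+\Big(\frac2N\sum_{k=1}^bI(\zeta_k;V_{v_k})\Big)^{1/2}.
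$$
Inserting \eqref{eq:close} and \eqref{eq:sum} proves the lemma.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem \ref{th:list}]
Let $\Delta_p^2$ be the average of $D_v^2$ over the nodes of level $p$. At level $0$, $y_v$ is the rounding of a standard Gaussian vector independent of $V_v$, so $\Delta_0\le q\le\delta$. Lemma \ref{le:step} and Minkowski's inequality give $\Delta_{p+1}\le\Delta_p+\delta$. Hence $\Delta_h\le P\delta$. There are at most $2m$ leaves, so the average in the statement is at most $2(P\delta)^2$.

By \eqref{eq:par}, the definition of $K$ and $P\le3L$, the quantities
$$
Pq,\qquad\frac{P^2}r,\qquad\frac{P^2S}{rN},\qquad\frac{P^2\log(5/q)}K
$$
are all $O(1/L)$. The remaining term satisfies $6P^2\rho^4d/N\le192P^3\rho^4\le2\cdot10^{-10}$. Thus $2(P\delta)^2\le10^{-6}$ for large $m$.
\end{proof}

\section{Optimality of first order procedures in a stochastic environment}\label{sec:opt}

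\subsection{The stochastic conversion}

We turn each example into a run of rounds with the same covariate and noisy responses. The run is too short for the responses to reveal the label. To gain the factor $\sqrt{\log M}$ we play several independent lists in succession and index the dictionary by sign patterns, a standard device in regret lower bounds, see for instance \cite{BPS}.

\begin{proof}[Proof of Theorem \ref{th:main}]
All terms $o(1)$ below are uniform as $n\to\infty$. Set
$$
J=\Big\lceil\frac{\log_2n}{4P}\Big\rceil,\qquad d=\Big\lfloor\frac M{2^{J+1}}\Big\rfloor,\qquad m=\big\lfloor\sqrt{n/J}\big\rfloor.
$$
We have $2^J\le2n^{1/(4P)}$, and \eqref{eq:S} implies $M\ge n^{1/P}(\log n)^{10}$. So $d\ge Mn^{-1/(4P)}/8$. For large $n$ we get $P\le3\log m$, $d\le M\le S$, and
$$
d^2m^{-1/P}(\log m)^{-9}\ge\frac{M^2}{64\,n^{1/P}(\log n)^9}\ge S.
$$
Theorem \ref{th:list} thus applies. Take $J$ independent copies $((x_i^e,y_i^e)_{i\le m},u^e)$, $1\le e\le J$, of its list and its vector.

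\smallskip\noindent\emph{Step 1: the design and the weights.}
Let $Q:\R^d\to\R^{2d}$ be a uniformly random linear isometry, independent of these copies. Put
$$
F_0=(Q\R^d)^\perp,\qquad F_e=Q\big(\{x_1^e,\ldots,x_m^e\}^\perp\big),\quad1\le e\le J.
$$
Given the lists, each of these subspaces is uniformly distributed and has dimension at least $d/2$. Let $\Phi_F(v)$ be the point of least Euclidean norm in $(c_1\sqrt{2d}\,v+F)\cap[-1,1]^{2d}$, or $0$ if this set is empty. Define
$$
a_i^e=\Phi_{F_0}(Qx_i^e),\qquad w^e=\Phi_{F_e}(Qu^e).
$$
Note that $a_i^e$ is a function of $x_i^e$ and $Q$ only.

Index $2d\cdot2^J\le M$ of the predictors by pairs $(k,\sigma)\in\{1,\ldots,2d\}\times\{-1,1\}^J$. The other predictors are identically zero and receive weight zero. Divide the first $Jm^2$ rounds into runs of $m$ rounds, indexed by the pairs $(e,i)$ in lexicographic order. For $t$ in the run $(e,i)$, set
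$$
X_t(k,\sigma)=\sigma_e\,a_i^e(k),\qquad\mbox{and let}\qquad\pi^\ast(k,\sigma)=\frac1{2d}\prod_{e'=1}^J\frac{1+\sigma_{e'}w^{e'}(k)}2.
$$
Put $X_t=0$ in the remaining rounds. For every realization, $X_t\in[-1,1]^M$ and $\pi^\ast$ is a probability vector. In the run $(e,i)$ we have $f_{\pi^\ast}(X_t)=\langle w^e,a_i^e\rangle/(2d)$.

Let $\mathcal A$ be the event that \eqref{eq:good} holds for all the copies and that the conclusion of Lemma \ref{le:K} holds for $F_0,\ldots,F_J$. Since $d\ge(\log m)^9$, we have $\P(\mathcal A^c)\le J/m+(J+1)e^{-c_1d}=o(1)$. The space $F_0$ is orthogonal to $Qu^e$ and to $F_e$, and $F_e$ is orthogonal to $Qx_i^e$. On $\mathcal A$ we therefore have $f_{\pi^\ast}(X_t)=c_1^2\langle u^e,x_i^e\rangle$. With $\tau=c_1^2\gamma$, this gives
\begin{equation}\label{eq:approx}
|f_{\pi^\ast}(X_t)-\tau y_i^e|\le\tau m^{-3}\qquad\mbox{in the run }(e,i).
\end{equation}

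\smallskip\noindent\emph{Step 2: an auxiliary experiment.}
Suppose first that the responses in the run $(e,i)$ are conditionally independent signs whose mean is $\tau y_i^e$ clipped to $[-1,1]$. Condition on $Q$ and on the seed of the procedure, and fix $e$. The states of the procedure at the ends of the runs $(e,1),\ldots,(e,m)$ form a reader of the list $e$ with memory $S$. Its coins generate the responses, and its initial state is independent of that list. Denote these states by $W_i^e$.

A forecast made in the run $(e,i)$ is a function of $(x_i^e,W_{i-1}^e)$ and of the earlier responses of this run. A sign with mean $a$ has relative entropy at most $a^2$ with respect to a fair sign. By Pinsker's inequality, replacing the responses of the run by independent fair signs changes their joint law with $(x_i^e,y_i^e,W_{i-1}^e)$ by at most
$$
\big(m\tau^2\,\E[(y_i^e)^2]/2\big)^{1/2}\le10^{-3}
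$$
in total variation. After this replacement, part 3 of Lemma \ref{le:D} applies to the forecast divided by $\tau$. So, for $t$ in the run $(e,i)$,
$$
\P\big(|\hat f_{t-1}(X_t)-\tau y_i^e|\le\tau/100\big)\le0.021+10^4D(y_i^e\mid x_i^e,W_{i-1}^e)^2.
$$
By Theorem \ref{th:list}, the average of these probabilities over the $Jm^2$ rounds is at most $0.031$. This remains true after integrating over $Q$ and the seed.

\smallskip\noindent\emph{Step 3: the true experiment.}
Now give $Y_t$ the mean $f_{\pi^\ast}(X_t)$, and generate the responses of both experiments from the same uniform variables. By \eqref{eq:approx}, with probability at least $1-\P(\mathcal A^c)-Jm^2\cdot m^{-3}=1-o(1)$, the event $\mathcal A$ holds and the first $Jm^2$ responses coincide. The forecasts then coincide as well. Using \eqref{eq:approx} again, for large $n$ the true experiment satisfies
$$
\frac1{Jm^2}\sum_{t=1}^{Jm^2}\P\big(|\hat f_{t-1}(X_t)-f_{\pi^\ast}(X_t)|\le\tau/200\big)\le0.05.
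$$
Hence some realization of $(X_1,\ldots,X_n,\pi^\ast)$ satisfies the same inequality conditionally. We fix it. By Markov's inequality, with probability at least $9/10$ the error exceeds $\tau/200$ in at least half of these rounds.

In this environment $f_{\pi^\ast}(X_t)$ is the conditional mean of $Y_t$. On the above event we obtain
$$
R_n(\hat f)-\inf_\pi R_n(f_\pi)=\sum_{t=1}^n\big(\hat f_{t-1}(X_t)-f_{\pi^\ast}(X_t)\big)^2\ge\frac{Jm^2\tau^2}{8\cdot10^4}=\frac{c_1^4\,Jm}{8\cdot10^4\,(10^3P)^{2P}}.
$$
Finally, $Jm\ge\sqrt{nJ}/2\ge\sqrt{n\log M/(16P)}$. The factor $\sqrt P$ and the constants are absorbed by the choice of $C$.
\end{proof}

The bound transfers to the logarithmic loss $-\log((1+Y\hat f)/2)$ with forecasts in $[-1,1]$. Indeed, by Pinsker's inequality, its conditional excess is at least half of the squared error. In particular, consider online portfolio selection with price relatives $1+Y_tX_t(j)$, for which the return of $\pi$ is $1+Y_tf_\pi(X_t)$. Under \eqref{eq:S}, the worst-case expected regret of any portfolio algorithm with memory $S$ is at least $0.45\,(CP)^{-2P}\sqrt{n\log M}$.

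\subsection{Optimal learning for Problem (C)}

The upper bounds of Corollary \ref{cor} are classical when real numbers can be stored. We check that they hold in the sense of Definition \ref{def}.

\begin{thm}\label{th:upper}
Let $n\ge M\ge2$. A rounded version of BOA has memory $O(M\log n)$, and its regret against every $f_\pi$ is at most $44\sqrt{n\log M}$ on every sequence. There is also a procedure with memory $O(M^2\log n)$ whose regret is at most $8M\log(nM+1)+24$.
\end{thm}
\begin{proof}
For the first claim we follow \cite{W}. Forecast $\hat y_t=\langle\pi_{t-1},X_t\rangle$, and put $\ell_{j,t}=2(\hat y_t-Y_t)(X_t(j)-\hat y_t)$. Then $|\ell_{j,t}|\le8$ and $\sum_j\pi_{j,t-1}\ell_{j,t}=0$. Let $\eta=\sqrt{\log(M)/n}/16$. Take $\pi_{j,t}$ proportional to $\exp(-\Lambda_{j,t})$, where $\Lambda_{j,0}=0$ and $\Lambda_{j,t}-\Lambda_{j,t-1}$ is $\eta\ell_{j,t}+\eta^2\ell_{j,t}^2$ rounded up to a multiple of $1/n$. Each $\Lambda_{j,t}$ takes $O(\log n)$ bits.

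Since $e^{-a-a^2}\le1-a$ for $a\le1/2$, the sum $\sum_j\exp(-\Lambda_{j,t})$ is nonincreasing in $t$. Hence $\Lambda_{j,n}\ge-\log M$, and
$$
-\sum_{t=1}^n\ell_{j,t}\le\frac{\log M+64\eta^2n+1}\eta\le44\sqrt{n\log M}.
$$
By convexity, the regret against $f_\pi$ is at most the $\pi$-average of the left-hand side.

For the second claim, round the coordinates of $(X_t,Y_t)$ toward zero to multiples of $1/n$, and call the result $(\bar X_t,\bar Y_t)$. Store $\sum_{s\le t}\bar X_s\bar X_s^\top$ and $\sum_{s\le t}\bar Y_s\bar X_s$, which takes $O(M^2\log n)$ bits. These sums determine the exponential weights, at learning rate $1/8$, on the grid of probability vectors whose entries are multiples of $1/(nM)$. Forecast with the corresponding weighted mean of the grid.

The square loss is $1/8$-exp-concave on $[-1,1]$. On the rounded data, the regret against the grid is therefore at most $8M\log(nM+1)$ \cite[Section 3.3]{CL}. Rounding the data changes the loss of any aggregate by at most $8/n$ per round, and so does replacing $\pi$ by a suitable point of the grid. These changes add at most $24$.
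\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The quantity $\E[R_n(\hat f)-R_n(f_\pi)]$ is the expected regret against $f_\pi$, so Theorem \ref{th:upper} gives the upper bounds. In the environment of Theorem \ref{th:main}, the excess is nonnegative and the infimum is attained at $\pi^\ast$. Under \eqref{eq:S} we thus have $\mathcal E(n,M,S)\ge0.9\,(CP)^{-2P}\sqrt{n\log M}$.

For part 1, take $P=\lceil2\beta/\alpha\rceil$. Then $n^{1/P}\le M^{\alpha/2}$, and \eqref{eq:S} holds for large $M$. For part 2, take $P=\lceil\varepsilon\log n/(3\log\log n)\rceil$. Then $n^{1/P}\le(\log n)^{3/\varepsilon}$, so \eqref{eq:S} holds. For large $n$ we have $(CP)^{2P}\le(\log n)^{2P}\le n^{2\varepsilon/3}(\log n)^2$, which gives the claim.
\end{proof}

\subsection{Optimality of gradient descent and of the perceptron}

In this subsection the covariates lie in the Euclidean unit ball of $\R^d$, and Definition \ref{def} is otherwise unchanged. A classifier is a procedure whose forecasts are signs. A sequence with labels $Y_t\in\{-1,1\}$ has margin $\mu$ if some $u$ with $\|u\|\le1$ satisfies $Y_t\langle u,X_t\rangle\ge\mu$ for all $t$.

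\begin{thm}\label{th:euclid}
For $\alpha\in(0,1)$ and $\beta\ge1$ there is $c>0$ such that the following hold for $d$ large enough and $S\le d^{2-\alpha}$.
\begin{enumerate}
\item Let $d\le n\le d^\beta$. For every procedure with memory $S$ there are deterministic vectors $u,X_1,\ldots,X_n$ in the unit ball such that, for independent signs $Y_t$ with means $\langle u,X_t\rangle$,
$$
\E\Big[\sum_{t=1}^n\big(Y_t-\hat f_{t-1}(X_t)\big)^2-\sum_{t=1}^n\big(Y_t-\langle u,X_t\rangle\big)^2\Big]\ge c\sqrt n.
$$
\item Let $d^{-\beta}\le\mu\le d^{-1/2}$. For every classifier with memory $S$ there is a deterministic sequence with margin $\mu$ on which its expected number of mistakes is at least $c\mu^{-2}$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $P=\lceil4\beta/\alpha\rceil$. Take $m=\lfloor\sqrt n\rfloor$ in part 1, and $m=\lfloor(10^3P)^{-2P}(200\mu)^{-2}\rfloor$ in part 2. In both cases $m\to\infty$ with $d$, and $m\le d^{2\beta}$. So $m^{1/P}\le d^{\alpha/2}$, and for large $d$ Theorem \ref{th:list} applies to readers with memory $\lfloor2d^{2-\alpha}\rfloor$.

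For part 1, present each $x_i$ during a run of $m$ rounds, replacing it by $0$ if $\|x_i\|>1$. Put $X_t=0$ in the remaining rounds, and replace $u$ by $0$ if $\|u\|>1$. Steps 2 and 3 of the proof of Theorem \ref{th:main} then apply unchanged, with $J=1$, $\tau=\gamma$, the event \eqref{eq:good} as $\mathcal A$, and $\langle u,X_t\rangle$ in place of $f_{\pi^\ast}(X_t)$. The expected regret is at least $0.9\,m^2\gamma^2/(8\cdot10^4)\ge c\sqrt n$.

For part 2, present the examples $(x_i,\mathrm{sign}\,y_i)$ with $|y_i|\ge0.01$, in order, again replacing $x_i$ by $0$ if $\|x_i\|>1$. Under \eqref{eq:good}, this sequence has margin $\gamma(0.01-m^{-3})\ge\gamma/200\ge\mu$. Fix the seed. The state of the classifier, together with the number of examples presented so far, defines a reader with memory $S+\lceil\log_2(m+1)\rceil$.

Let $\hat y_i$ be the sign that the classifier would predict if the example $i$ were presented. It is a function of $x_i$ and of the previous state of this reader. The example is presented and misclassified exactly when $\hat y_iy_i\le-0.01$. By part 3 of Lemma \ref{le:D} and Theorem \ref{th:list}, the expected number of mistakes is at least $0.48m$. The lists that violate \eqref{eq:good} contribute at most $1$ to this expectation. After integrating over the seed, some list satisfying \eqref{eq:good} therefore forces at least $0.48m-1\ge c\mu^{-2}$ expected mistakes.
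\end{proof}

Part 2 gives the consequence for separation oracles announced in the introduction. Consider an algorithm that finds a point of an unknown ball of radius $\mu/4$ inside the unit ball, from any valid sequence of separating hyperplanes. Use its current query $w$ as a linear classifier, and after each mistake return $Y_tX_t$ as the answer to that query. Since $Y_t\langle w,X_t\rangle\le0$, this vector separates $w$ from the ball of radius $\mu/4$ centered at $u/2$. The classifier stores only the state of the algorithm and a query counter, and each of its mistakes costs one query. Hence, for $d^{-\beta}\le\mu\le d^{-1/2}$, any such algorithm with $d^{2-\alpha}$ bits needs $\Omega(\mu^{-2})$ queries in expectation.

\end{document}
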